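# The integrality gap of loop-free hop-by-hop caching with linear storage prices equals the price of anarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

Congestion-aware algorithms for cache networks optimize caching probabilities and charge each link for its mean flow. A real cache either holds an item or does not, and the usual rounding can raise the cost without bound. We determine the cost of integrality under hop-by-hop multipath forwarding.

For loop-free routing, convex link costs and linear storage prices, the worst integrality gap over all topologies is that of a single link. It equals the price of anarchy of selfish routing with the same costs, for example $4/3$ for quadratic costs. The proof is a local rounding rule. Whenever $1/\alpha+1/\beta=1$, the rule multiplies each caching probability by at most $\beta$ and, in every outcome, each flow by at most $\alpha$. This tradeoff is optimal.

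When routes may loop, the gap is infinite. We recover the same flow guarantee, with a further storage factor of 14, once caches are charged for repeated visits. Finally, consider any fixed hop-by-hop routing whose links are overloaded by at most a constant factor without caching. We give a randomized polynomial-time algorithm that meets all link capacities within $1+\varepsilon$, at an expected $O(1/\varepsilon)$ times the optimal storage cost.

## 1 Introduction

An operator who rents storage can trade money spent on caches against congestion on links. Zhang and Yeh [1] model this tradeoff on an arbitrary topology. Each node splits the requests for an item among its neighbors, each link has a convex cost, and the goal is to minimize link cost plus storage cost. The problem is mixed-integer, so they replace the binary caching decisions by probabilities. Their cost guarantees concern this relaxation, in which a link pays for its mean flow.

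The relaxation can mislead. It treats a node that caches an item with probability 0.99 as forwarding one percent of its requests. In fact the node usually forwards none of them and occasionally forwards all of them, and a convex cost punishes the second event. It is noted in [1] that Jensen's inequality points the wrong way, and the closeness of the two costs is supported there by simulation. This leaves a basic question: *can caches that hold whole items achieve the cost promised by the relaxation?*

One would expect the answer to worsen as the network grows. Every link requires that enough of the paths leading to it be cut by caches, and rounding many covering constraints at once usually loses a logarithmic factor. We show that hop-by-hop forwarding avoids this loss.

Our main contributions are as follows.

- For every loop-free strategy, we give a distributed rounding that bounds all flows in every outcome. Its tradeoff between storage and link cost is the best possible for every convex cost function (Theorem 1).
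- For loop-free strategies and linear storage prices, we find the integrality gap of every class of finite convex link costs. It equals the price of anarchy, and a deterministic distributed algorithm attains it (Theorem 2). For the cubic costs simulated in [1], the factor is below 1.626.
- We show that hop-by-hop forwarding is essential. If loop-free forwarding may depend on a label with $m\ge2$ values, bounding flows within a factor $\alpha$ takes a storage factor of $\Theta(1+\log_\alpha m)$ (Theorem 3).
- We prove a theorem on absorbing sets in finite transient Markov chains (Theorem 4). It extends the flow guarantee to routing with loops, once repeated visits to a cache are accounted for (Theorem 5).
- For fixed hop-by-hop routing with link capacities, we obtain a bicriteria approximation. Its ratio depends on the overload without caches, but not on the size of the network (Theorem 6).

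We do not solve the non-convex relaxation to global optimality when routing is a variable. Our rounding applies to any loop-free solution of it, including every iterate of the online algorithm of [1].

Section 2 reviews related works, and Section 3 gives the model. Section 4 treats loop-free routing, and Section 5 treats loops. Section 6 presents the approximation algorithm. Sections 7 and 8 discuss open problems and conclude. Proofs are in the appendices.

## 2 Related works

**Routing and probabilistic caching.** The hop-by-hop routing model with convex costs is due to Gallager [2]. Mahdian and Yeh [3] added caches of fixed size, and Zhang and Yeh [1] made the sizes elastic. Kamran et al. [4] and Li et al. [5] impose link capacities on the expected flows of a random placement. These relaxations evaluate congestion at the mean flow.

**Rounding cache placements.** With linear link costs, pipage rounding [6] loses nothing [7, 8]. For convex costs on fixed paths, Mahdian et al. [9] round the multilinear extension, which is the expected cost rather than the cost of the expected flow. Their $1-1/e$ guarantee concerns the gain over a reference placement. Submodular cover [10] can enforce link capacities, but loses a factor logarithmic in the number of links.

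**Selfish routing.** Roughgarden [11] proved that the price of anarchy of nonatomic routing is independent of the topology. Correa, Schulz and Stier-Moses [12] gave a simpler and more general treatment. Their constant reappears here, although our problem has no selfish agents.

**Absorbing sets of Markov chains.** Avena and Gaudillière [13] use random spanning forests to sample a set whose hitting time, averaged over the set, does not depend on the starting state. We use their distribution in Theorem 5(b). Adriaens, Wang and Gionis [14] and Allagan, Pereyra and Massey [15] treat hitting objectives by submodular methods.

**Techniques.** The curve $1/\alpha+1/\beta=1$ is familiar from filtering [16]. Our potential is a barrier in the spirit of [17], and we derandomize by pessimistic estimators [18]. The comparison argument for Theorem 5(a) is a form of Khasminskii's lemma [19].

To our knowledge, no earlier rounding for cache networks simultaneously (i) allows multipath routing on any topology, (ii) bounds every flow in every outcome, and (iii) loses a factor independent of the network size.

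## 3 Model and problem formulation

### 3.1 Network and routing

We use the model of [1]. The network is a directed graph $(\mathcal V,\mathcal E)$ in which every link has a reverse link. Each item $k$ of a catalog $\mathcal C$ has unit size and a set $\mathcal S_k$ of designated servers. Node $i$ generates requests for $k$ at rate $r_i(k)\ge0$.

A *strategy* is a pair $(\rho,y)$. A node $i\notin\mathcal S_k$ serves a fraction $y_i(k)\in[0,1]$ of the arriving requests from its cache. It forwards the rest according to a probability distribution $(\rho_{ij}(k))_j$ on its neighbors. At servers, $y_i(k)=\rho_{ij}(k)=0$. The routing variables of [1] are $\phi_{ij}(k)=(1-y_i(k))\rho_{ij}(k)$.

The arrival rates are the least nonnegative solution of
$$t_i(k)=r_i(k)+\sum_j t_j(k)\phi_{ji}(k),$$
and we require them to be finite. Responses retrace the requests, so the link flows are
$$f_{ji}(k)=t_i(k)\phi_{ij}(k),\qquad F_{ji}=\sum_k f_{ji}(k).$$

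A strategy is *integral* if $y$ is binary. It is *loop-free* if, for each item, the links with $\phi_{ij}(k)>0$ contain no directed cycle. We omit $k$ when discussing one item.

### 3.2 Costs

Each link has a convex nondecreasing cost $D_{ij}:[0,\infty)\to[0,\infty]$ with $D_{ij}(0)=0$. Storage at node $i$ has price $b_i\ge0$ per item, as in the experiments of [1]. The total cost is
$$T(\rho,y)=\sum_{(i,j)\in\mathcal E}D_{ij}(F_{ij})+\sum_i b_iY_i,\qquad Y_i=\sum_k y_i(k).$$
Corollary 2 addresses convex storage costs.

### 3.3 Problem formulation

Let $T_{\rm int}$ and $T_{\rm lf}$ be the infima of $T$ over integral and over loop-free strategies. The *integrality gap* of a class $\mathcal D$ of link costs is the supremum of $T_{\rm int}/T_{\rm lf}$ over all instances with costs in $\mathcal D$ and $T_{\rm lf}>0$.

A *rounding* of $(\rho,y)$ is a random integral strategy $(\rho,x)$ with the same $\rho$. We write $\hat t,\hat f,\hat F$ for its rates and flows. Nodes with $t_i(k)=0$ receive no request for $k$ under our roundings, so we set $x_i(k)=0$ there and ignore them.

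**Proposition 1.**

*(a) A rounding with $\mathbb E x=y$ can lose an unbounded factor, even at the relaxed optimum on one link with cost $F^3$.*

*(b) If prices are replaced by fixed cache sizes, the gap is infinite for the cost $F^2$.*

*(c) If the relaxed strategy may have loops, the gap is infinite for linear costs.*

The proof is in Appendix A. A bounded gap therefore needs elastic caches, some control of loops, and a rounding that changes the caching probabilities.

## 4 Special case: loop-free routing

### 4.1 Load-aware rounding

Fix $\beta\ge1$ and let $\alpha=\beta/(\beta-1)$, with $\alpha=\infty$ if $\beta=1$. For $0\le u<\alpha$, define
$$\Psi(u)=\max\Big\{u,\ \frac{u}{\beta-(\beta-1)u}\Big\}.$$
This function is convex, and $\Psi(0)=0$, $\Psi(1)=1$. The first term is the larger one for $u\le1$, and the second for $u\ge1$.

> **Algorithm 1 (Load-aware rounding).** Treat the items independently. For each item, process every node after all nodes that forward requests to it. Node $i$ observes $u_i=\hat t_i/t_i$ and caches the item with probability
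> $$\pi_i=\min\big\{1,\ y_i\,\big(1+(\beta-1)\Psi(u_i)\big)\big\}.$$

A node needs only its planned values $y_i,t_i$ and its actual request rate. Since $\pi_i$ is nondecreasing in $u_i$, the node may equivalently draw a private threshold and cache the item when its request rate exceeds that threshold.

For a link cost $D$ and a planned flow $F$, let
$$K_\beta(D,F)=\sup_{0\le z<1/\beta}\ (1-\beta z)\,D\Big(\frac{F}{1-z}\Big).$$

**Theorem 1.** *For every loop-free strategy and every $\beta\ge1$, Algorithm 1 satisfies the following for all nodes, links and items.*

*(a) $\Pr[x_i(k)=1]\le\beta y_i(k)$.*

*(b) If $\beta>1$, then $\hat f_{ij}(k)\le\alpha f_{ij}(k)$ in every outcome, with strict inequality when $f_{ij}(k)>0$.*

*(c) $\mathbb E\,D_{ij}(\hat F_{ij})\le K_\beta(D_{ij},F_{ij})$.*

*No rounding satisfying (a) can guarantee a smaller factor in (b), or a smaller bound in (c) for any $D$ and $F$, even on a single link.*

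The proof is in Appendix B. The algorithm does not use the cost functions, so one rounding satisfies (c) for all of them.

### 4.2 The integrality gap

For a class $\mathcal D$ of finite-valued link costs, not all zero, define
$$\gamma(\mathcal D)=\sup\ \frac{D(H)}{zD(H)+D((1-z)H)},\tag{1}$$
where the supremum is over $D\in\mathcal D$, $z\in[0,1]$ and $H$ with $D(H)>0$. This is the worst-case price of anarchy of nonatomic routing whose latencies are constants or functions $D(F)/F$ with $D\in\mathcal D$ [11, 12].

**Theorem 2.** *With linear storage prices, the integrality gap of $\mathcal D$ for loop-free strategies is exactly $\gamma=\gamma(\mathcal D)$. If $\gamma<\infty$, a deterministic distributed algorithm turns any loop-free $(\rho,y)$ into an integral $(\rho,x)$ with*
$$T(\rho,x)\le\gamma\,T(\rho,y).$$
*It uses one upstream and one downstream pass per item.*

The proof is in Appendix C.

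A polynomial of degree at most $d$ with nonnegative coefficients satisfies $D((1-z)H)\ge(1-z)^dD(H)$, with equality for $F^d$. For $d\ge2$, minimizing $z+(1-z)^d$ shows that this class has gap
$$\gamma_d=\big(1-(d-1)\,d^{-d/(d-1)}\big)^{-1}.$$
Thus $\gamma_2=4/3$, $\gamma_3=1.6257\ldots$, and $\gamma_d=\Theta(d/\log d)$.

### 4.3 Intuitive interpretation

The ratio of actual to planned traffic changes in two ways. Where streams merge, their ratios are averaged, which cannot increase the average of a convex potential. Where a node declines to cache, the ratio is multiplied by $1/(1-y_i)$.

For $u\ge1$ we have $\Psi(u)=(\alpha-1)u/(\alpha-u)$. Up to scaling, this is the length of an M/M/1 queue whose service rate is $\alpha$ times the planned flow. Algorithm 1 caches just often enough to keep the expected length of this imaginary queue from growing, so the queue is never overloaded. The required probability is affine in the queue length, so the same potential also bounds the storage.

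### 4.4 Corollaries

**Corollary 1.** *Let $D_{ij}(F)=F/(\mu_{ij}-F)$ for $F<\mu_{ij}$, and $\infty$ otherwise. Suppose a loop-free strategy has $F_{ij}\le\eta\mu_{ij}$ on all links, where $0<\eta<1$. With $\beta=1/(1-\eta)$, Algorithm 1 keeps $\hat F_{ij}<\mu_{ij}$ in every outcome, and*
$$\mathbb E\,D_{ij}(\hat F_{ij})\le D_{ij}(F_{ij}).$$

Indeed, $\alpha=1/\eta$. For $z<1/\beta$, the inequality $\mu/(\mu-F)\le\beta$ gives
$$(1-\beta z)D\Big(\frac F{1-z}\Big)=D(F)\,\frac{1-\beta z}{1-z\mu/(\mu-F)}\le D(F).$$
At half utilization, for example, twice the planned expected storage delivers the planned queueing cost on every link.

**Corollary 2.** *Let $X_i=\sum_kx_i(k)$ under Algorithm 1, and let $Z_i$ be Poisson with mean $\beta Y_i$. Every convex nondecreasing storage cost $B_i$ satisfies $\mathbb E B_i(X_i)\le\mathbb E B_i(Z_i)$.*

Here $X_i$ is a sum of independent Bernoulli variables with total mean at most $\beta Y_i$. Each is dominated in convex order by a Poisson variable of the same mean, and this order is preserved by independent sums.

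### 4.5 The role of hop-by-hop forwarding

Suppose each request carries one of $m$ labels. A node chooses the next hop and the next label from a distribution that depends on the item and the current label. A cache serves all labels alike. Source routing is the case in which the label names the path. We call such a strategy loop-free if, for each item, the links used by all labels together are acyclic.

Let $\beta^*(m,\alpha)$ be the least factor such that every loop-free labeled strategy has a rounding with $\mathbb Ex\le\beta^*y$ and with $\hat F\le\alpha F$ in every outcome. Theorem 1 gives $\beta^*(1,\alpha)=\alpha/(\alpha-1)$.

**Theorem 3.** *For all $m\ge2$ and $\alpha>1$,*
$$\max\{1,\tfrac15\log_\alpha m\}\ \le\ \beta^*(m,\alpha)\ \le\ 5\,(1+\log_\alpha m).$$

The proof is in Appendix D. For fixed $\alpha$, the storage factor grows linearly with the number of routing bits in a request.

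## 5 General case: routing with loops

With loops there is no order in which to process the nodes, and a decision at one node changes the traffic at nodes that have already decided. We use a different argument, based on a general fact about Markov chains.

### 5.1 Absorbing sets

Let $Q$ be a nonnegative matrix on a finite set, with row sums at most 1 and spectral radius below 1. It defines a Markov chain $(\xi_n)$ that stops with the missing probability of each row. Let $G=(I-Q)^{-1}$, and give each state a weight $w_i\ge0$.

For a set $A$, let $\tau_A$ be the first time $n\ge0$ with $\xi_n\in A$. Put $\tau_A=\infty$ if the chain stops first. The expected weight collected before hitting $A$ or stopping is
$$U_A(v)=\mathbb E_v\sum_{n<\tau_A}w_{\xi_n}.$$
It is nonincreasing in $A$ and can be computed by solving a linear system. Let $\theta(s)=\sqrt{(1-4/s)^+}$.

> **Algorithm 2 (Random-order thresholding).** Give each state with $w_i>0$ an independent exponential time $s_i$ of rate $w_iG_{ii}$. Start with $A=\emptyset$ and examine these states in increasing order of $s_i$. Add $i$ to $A$ if $U_A(i)>\theta(s_i)$.

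**Theorem 4.** *The output of Algorithm 2 satisfies $\Pr[i\in A]\le14\,w_iG_{ii}$ for every $i$. With probability one, $U_A(v)\le1$ for all states $v$.*

The proof is in Appendix E. The chain need not be reversible.

### 5.2 Rounding with loops

Let $N_i(k)=\sum_{n\ge0}(\phi(k)^n)_{ii}$ be the expected number of visits to $i$ by a request that starts there. It equals 1 in a loop-free strategy.

The relaxation gives a request a fresh chance of a hit at every visit, which is the cause of Proposition 1(c). There are two natural corrections. One may charge the cache for each visit, or one may draw the placement once and compute its true mean flows. Either correction permits rounding at a constant loss.

**Theorem 5.** *Let $\alpha,\beta>1$ with $1/\alpha+1/\beta=1$, and let $(\rho,y)$ be any strategy.*

*(a) There is a rounding with $\Pr[x_i(k)=1]\le14\beta N_i(k)y_i(k)$ such that, with probability one, $\hat f_{ij}(k)\le\alpha f_{ij}(k)$ for all links and items.*

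*(b) Suppose that under $\rho$ and without caches, a request from any node reaches a server with probability one. Let $\bar f$ be the expected flows of a placement whose entries are drawn independently with means $y$ and then held fixed. There is a rounding with $\Pr[x_i(k)=1]\le14\beta y_i(k)$ such that, with probability one, $\hat f_{ij}(k)\le\alpha\bar f_{ij}(k)$ for all links and items.*

The proof is in Appendix F. Part (a) runs Algorithm 2 on the time reversal of the request process. Part (b) is an existence statement.

## 6 Approximation algorithm for fixed routing

Theorem 4 also gives an algorithm that needs no relaxed strategy as input. Fix $\rho$ as in Theorem 5(b), with multiple paths and loops allowed. Each link has a capacity $c_{ij}>0$, and we seek a cheap placement that respects the capacities.

Suppose the flows without caches are at most $Rc_{ij}$, where $R\ge1$. Let $B^*$ be the least expected storage cost of a random placement, arbitrarily correlated, whose *mean* flows respect the capacities. It is at most the cost of the cheapest feasible placement. Running times assume real arithmetic and exact sampling.

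**Theorem 6.** *Let $0<\varepsilon\le1/2$ and $J=1+\lceil\log_{1/\varepsilon}R\rceil$. A randomized polynomial-time algorithm finds a placement of expected storage cost at most $14JB^*/\varepsilon$ such that, with probability one, $\hat F_{ij}\le(1+3\varepsilon)c_{ij}$ on all links.*

*For every integer $q\ge3$ and every $\delta>0$, it is NP-hard to find a placement with $\hat F_{ij}<\frac q{q-1}c_{ij}$ on all links that costs at most $q-1-\delta$ times the cheapest feasible placement. This holds even when $R\le3/2$.*

The proof is in Appendix G. For bounded $R$, the order $1/\varepsilon$ is therefore optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 7 Future directions

**Convex storage costs.** Corollary 2 bounds the loss for convex storage costs, but does not identify the exact gap.

**Sharp bounds with loops.** We do not know whether the factor 14 in Theorem 5 can be replaced by 1.

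**Correlated placements.** Theorem 5(b) matches the mean flows of independent caching at a constant loss. Theorem 6 handles correlated placements, but its loss depends on $R$. It is open whether placements with a loss independent of $R$ always exist.

## 8 Conclusion

Under loop-free hop-by-hop routing and linear storage prices, the cost promised by probabilistic caching can be achieved with whole items, up to exactly the price of anarchy. No topology is worse than a single link, and each node can decide from its own request rate. With loops, a constant-factor version of the flow guarantee holds once repeated visits are accounted for.

## A Proof of Proposition 1

(a) A node next to the server requests one item at rate 1. Let $D(F)=F^3$ and $b=3\delta^2$, where $0<\delta<1$. The minimizer of $by+(1-y)^3$ is $y=1-\delta$, with value at most $3\delta^2$. If $\mathbb Ex=y$, the expected link cost is $\delta$.

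(b) The center of a star requests $n$ items at rate 1 each, and leaf $k$ is the server of item $k$. The center can store $n-1$ items. The choice $y(k)=1-1/n$ costs $1/n$. Every integral strategy costs at least 1.

(c) Take a path $1,2,s$ with server $s$, and let $r_1=1$ and $b_1=b_2=1$. The server link has cost $F$, and the links between 1 and 2 have cost $\delta^2F$. Every integral strategy costs at least 1.

Now let $y_1=\delta$, $y_2=0$, $\rho_{12}=1$, $\rho_{2s}=\delta^2$ and $\rho_{21}=1-\delta^2$. Then $t_2\le t_1\le1/\delta$, so the total cost is at most $4\delta$. ∎

## B Proof of Theorem 1

**Lemma 1.** *Let $0\le u<\alpha$ and $y\ge0$, and suppose that $\pi=y(1+(\beta-1)\Psi(u))<1$. Then $v=u/(1-y)$ satisfies $v<\alpha$ and $(1-\pi)\Psi(v)\le\Psi(u)$.*

*Proof.* Put $\Delta=\beta-(\beta-1)u>0$. Since $\Psi(u)\ge u/\Delta$,
$$\pi\ge y\Big(1+\frac{(\beta-1)u}{\Delta}\Big)=\frac{\beta y}{\Delta}.$$
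Hence $\beta y<\Delta$. Also $y\le\pi<1$. It follows that
$$\beta-(\beta-1)v=\frac{\Delta-\beta y}{1-y}>0,$$
so $v<\alpha$. The two terms defining $\Psi(v)$ satisfy
$$v=\frac u{1-y}\le\frac{\Psi(u)}{1-\pi},\qquad \frac{v}{\beta-(\beta-1)v}=\frac{u/\Delta}{1-\beta y/\Delta}\le\frac{\Psi(u)}{1-\pi}.\qquad∎$$

**The invariant.** Fix an item. Put $v_i=0$ if $x_i=1$, and $v_i=u_i/(1-y_i)$ otherwise. The second case cannot occur when $y_i=1$. We have $\hat f_{ji}=v_if_{ji}$, and therefore
$$u_i=\frac{r_i}{t_i}\cdot1+\sum_j\frac{f_{ij}}{t_i}\,v_j.\tag{2}$$
The coefficients in (2) are deterministic, nonnegative and sum to 1. We claim that
$$u_i,v_i<\alpha\ \text{ in every outcome},\qquad \mathbb E\Psi(v_i)\le\mathbb E\Psi(u_i)\le1.\tag{3}$$

Suppose (3) holds for the nodes before $i$. Then (2) gives $u_i<\alpha$. Convexity and $\Psi(1)=1$ give $\mathbb E\Psi(u_i)\le1$, whatever the correlations among the $v_j$.

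Condition on the earlier decisions. If $\pi_i=1$, then $v_i=0$. Otherwise Lemma 1 shows that $v_i<\alpha$ and that the conditional mean of $\Psi(v_i)$ is at most $\Psi(u_i)$. This proves (3).

**Parts (a) and (b).** By (3),
$$\Pr[x_i=1]\le y_i\big(1+(\beta-1)\mathbb E\Psi(u_i)\big)\le\beta y_i.$$
Part (b) follows from $v_i<\alpha$.

**Part (c).** Write $K=K_\beta(D,F)$. We may assume $F>0$ and $K<\infty$. We first show that
$$D(uF)\le K\,\Psi(u)\qquad(0\le u<\alpha).\tag{4}$$
For $u\le1$, convexity gives $D(uF)\le uD(F)\le Ku$. For $u>1$, take $z=1-1/u<1/\beta$. Then $1-\beta z=1/\Psi(u)$, and (4) follows from the definition of $K$.

On link $(j,i)$, the ratio $\hat F_{ji}/F_{ji}$ is the average of the $v_i(k)$ with weights $f_{ji}(k)/F_{ji}$. By (4) and convexity,
$$D_{ji}(\hat F_{ji})\le\frac{K_\beta(D_{ji},F_{ji})}{F_{ji}}\sum_kf_{ji}(k)\Psi(v_i(k)).\tag{5}$$
Taking expectations and using (3) proves (c).

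**Tightness.** Let $z<1/\beta$. A node next to the server has request rate $F/(1-z)$ and $y=z$, so its planned flow is $F$. Under any rounding satisfying (a), the flow equals $F/(1-z)$ with probability at least $1-\beta z>0$. Taking suprema over $z$ gives $\alpha$ in (b) and $K_\beta(D,F)$ in (c). ∎

## C Proof of Theorem 2

**Lower bound.** A node next to the server has request rate $H$, link cost $D$ and storage price $D(H)$. Both integral strategies cost $D(H)$. The strategy $y=z$ costs $zD(H)+D((1-z)H)$. So the gap is at least $\gamma$.

**Upper bound.** Suppose $\gamma<\infty$ and take $\beta=\gamma$. With $H=F/(1-z)$, definition (1) gives $(1-\gamma z)D(H)\le\gamma D(F)$. Hence
$$K_\gamma(D,F)\le\gamma D(F).\tag{6}$$
Theorem 1 now gives $\mathbb E\,T(\rho,x)\le\gamma T(\rho,y)$.

**Deterministic algorithm.** For links with positive flow, let $\kappa_{ji}=\gamma D_{ji}(F_{ji})/F_{ji}$. For each item, compute the following in the reverse of the order used by Algorithm 1:
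$$W_i=\sum_jf_{ji}(\kappa_{ji}+\lambda_j),\qquad \lambda_i=\frac{W_i+(\gamma-1)b_iy_i}{t_i}.$$

Then process the nodes in forward order. Among the values of $x_i$ that Algorithm 1 would choose with positive probability, node $i$ takes one that minimizes $b_ix_i+W_i\Psi(v_i)$. The minimum is at most the mean, so Lemma 1 and (2) give
$$b_ix_i+W_i\Psi(v_i)\le b_iy_i+t_i\lambda_i\Psi(u_i)\le b_iy_i+\lambda_i\Big(r_i+\sum_jf_{ij}\Psi(v_j)\Big).$$
Sum over $i$. The terms containing both $\lambda$ and $\Psi$ cancel, leaving
$$\sum_ib_ix_i+\sum_{i,j}\kappa_{ji}f_{ji}\Psi(v_i)\le\sum_ib_iy_i+\sum_ir_i\lambda_i.$$
Summing the definition of $t_i\lambda_i$, and using $t_j-\sum_if_{ji}=r_j$, gives
$$\sum_ir_i\lambda_i=(\gamma-1)\sum_ib_iy_i+\sum_{i,j}\kappa_{ji}f_{ji}.$$
Substitute this into the previous inequality and sum over items. The right side becomes $\gamma T(\rho,y)$. The left side is at least $T(\rho,x)$, by (5) and (6). ∎

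## D Proof of Theorem 3

**Upper bound.** Let $\beta=\alpha/(\alpha-1)$ and fix a real $p\ge1$. Define $u_{i\ell}$ and $v_{i\ell}$ as in Appendix B, for each label $\ell$ with positive planned arrival rate at $i$. Each $u_{i\ell}$ is a fixed convex combination of 1 and of values $v_{j\ell'}$ at earlier nodes. Node $i$ caches with probability $\min\{1,pa_i\}$, where
$$a_i=y_i\big(1+(\beta-1)\max_\ell\Psi(u_{i\ell})\big).$$

If $pa_i<1$, Lemma 1 applies to every label. It gives $u_{i\ell}/(1-y_i)<\alpha$ and
$$(1-a_i)\,\Psi\Big(\frac{u_{i\ell}}{1-y_i}\Big)\le\Psi(u_{i\ell}).$$
We have $1-pa_i\le(1-a_i)^p$, and $\Psi^p$ is convex. The induction of Appendix B therefore shows that all ratios stay below $\alpha$ and that $\mathbb E\Psi(u_{i\ell})^p\le1$. Hence $\mathbb E\max_\ell\Psi(u_{i\ell})\le m^{1/p}$, and
$$\beta^*(m,\alpha)\le p\Big(1+\frac{m^{1/p}}{\alpha-1}\Big).$$

For $\alpha\ge2$, the choice $p=1+\log_\alpha m$ gives at most $3p$. For $\alpha<2$, the choice $p=\log_2m$ gives at most $3\log_2m/\ln\alpha\le5\log_\alpha m$.

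**Lower bound.** A single requester with $y=1$ shows $\beta^*\ge1$.

Let $n$ be the largest even integer with $2^{n-1}\le m$. Take one item and nodes $1,\dots,n$, each with $y_i=1-\alpha^{-3/n}\le3\ln\alpha/n$. Use one label for each subset $L$ of $n/2$ nodes, which needs at most $2^{n-1}$ labels. Requests with label $L$ arise at rate 1, traverse $L$ in increasing order, and then go to a server used only by $L$.

The planned flow on that server's link is $\alpha^{-3/2}<1/\alpha$. So the caching nodes must meet every $L$, and there must be at least $n/2+1$ of them. Thus
$$3\beta^*\ln\alpha\ge n/2+1\ge\tfrac12\log_2m,$$
which implies $\beta^*\ge\frac15\log_\alpha m$. ∎

## E Proof of Theorem 4

Let $G_A(v,i)$ be the expected number of visits to $i$ before $\tau_A$, starting from $v$.

**Step 1: a convexity inequality.** For every $A$, $v$ and $\theta\ge0$, we claim that
$$\sum_{i:\,U_A(i)>\theta}G_A(v,i)\,w_i\,U_A(i)\ \ge\ \tfrac12\big(U_A(v)^2-\theta^2\big)^+.\tag{7}$$

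Write $U=U_A$ and $\Phi(u)=\frac12(u^2-\theta^2)^+$. The function $\Phi$ is convex, vanishes at 0, and has subgradient $\Phi'(u)=u\mathbf 1[u>\theta]$ for $u\ge0$. For $i\notin A$ we have $U(i)=w_i+(QU)(i)$. Convexity and Jensen's inequality give
$$\Phi(U(i))\le\Phi\big((QU)(i)\big)+w_i\Phi'(U(i))\le\sum_jQ_{ij}\Phi(U(j))+w_i\Phi'(U(i)).$$
Now $\Phi(U)$ vanishes on $A$, and $G_A$ is the nonnegative inverse of $I-Q$ restricted to the complement of $A$. Moving the sum to the left and multiplying by $G_A$ proves (7).

**Step 2: the final set.** Just after a state $i$ is examined, either $U_A(i)=0$ or $U_A(i)\le\theta(s_i)<1$. This value never increases later. At the end, every state of positive weight thus has $U_A(i)\le1$. The left side of (7) vanishes for $\theta=1$, so $U_A(v)\le1$ for every $v$.

**Step 3: the drift.** Let $A_s$ be the set at time $s$, and write $U_s=U_{A_s}$. Extend each exponential time to a Poisson process of the same rate, and examine the state at every point of that process. This changes nothing: $U_s$ is nonincreasing and $\theta$ is nondecreasing, so a rejected state would be rejected again.

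Hence $A_s$ is a finite-state Markov process in which $i$ joins at rate $w_iG_{ii}\mathbf 1[U_s(i)>\theta(s)]$. In particular,
$$\Pr[i\in A]=w_iG_{ii}\int_0^\infty\Pr[U_s(i)>\theta(s)]\,ds.\tag{8}$$

For $i\notin A$, the chain started at $v$ hits $i$ before $A$ with probability $G_A(v,i)/G_A(i,i)$. By the strong Markov property,
$$U_A(v)-U_{A\cup\{i\}}(v)=\frac{G_A(v,i)}{G_A(i,i)}U_A(i)\ge\frac{G_A(v,i)}{G_{ii}}U_A(i).$$
Multiply by the joining rates, sum over $i$, and apply (7). This shows that, given $A_s$, the expected rate of decrease of $U_s(v)$ is at least
$$\tfrac12\big(U_s(v)^2-\theta(s)^2\big)^+.\tag{9}$$

**Step 4: the tail.** Fix $v$ and let $M(s)=\mathbb EU_s(v)$. For $s<4$ we have $\theta(s)=0$, so (9) and Jensen's inequality give $M'\le-M^2/2$. It follows that $M(4)\le1/2$, whatever the value of $M(0)$.

Fix $\sigma>4$, and put $a=\theta(\sigma)\in(0,1)$ and $Z_s=U_s(v)\mathbf 1[U_s(v)>a]$. While $U_s(v)>a$, every jump lowers $Z_s$ by at least as much as it lowers $U_s(v)$. Afterwards $Z_s$ stays at 0. For $4\le s\le\sigma$ and $U=U_s(v)>a$,
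$$\frac{U^2-\theta(s)^2}{2}=\frac U2\Big(U-\frac{\theta(s)^2}{U}\Big)\ge U\,\frac{a^2-\theta(s)^2}{2a}\ge U\Big(\frac2s-\frac2\sigma\Big).$$
Therefore $\frac d{ds}\mathbb EZ_s\le-(2/s-2/\sigma)\,\mathbb EZ_s$. Integrating from 4 to $\sigma$ gives
$$\mathbb EZ_\sigma\le\frac12\Big(\frac4\sigma\Big)^2e^{2(1-4/\sigma)}=\frac{8e^{2a^2}}{\sigma^2}.$$
By Markov's inequality, $\Pr[U_\sigma(v)>\theta(\sigma)]\le8e^{2a^2}/(a\sigma^2)$.

Since $a^2=1-4/\sigma$, we have $d\sigma/\sigma^2=a\,da/2$. The integral in (8) is thus at most
$$4+4\int_0^1e^{2a^2}da=4+4\sum_{n\ge0}\frac{2^n}{n!\,(2n+1)}=13.45\ldots<14.\qquad∎$$

## F Proof of Theorem 5

We treat each item separately.

**Part (a).** Restrict attention to the nodes with $t_i>0$. Each of them is reached by requests and $t$ is finite, so $\sum_n\phi^n$ converges on these nodes. Define the time reversal
$$Q_{ij}=t_j\phi_{ji}/t_i.$$
Row $i$ sums to $1-r_i/t_i$. The matrix $Q$ is diagonally similar to the transpose of $\phi$. Hence its spectral radius is below 1, and $G_{ii}=N_i$.

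Apply Theorem 4 with $w=\beta y$, and cache the item on $A$. This gives the stated probabilities. Define
$$\bar v_i=\begin{cases}0,&i\in A,\\1+(\alpha-1)U_A(i),&i\notin A.\end{cases}$$
Then $\bar v_i\le\alpha$. For $i\notin A$, use $(QU_A)(i)=U_A(i)-\beta y_i$ and $(\alpha-1)\beta=\alpha$ to get
$$\frac{r_i}{t_i}+\sum_jQ_{ij}\bar v_j\le1+(\alpha-1)(QU_A)(i)=\bar v_i-\alpha y_i\le(1-y_i)\bar v_i.$$

Put $\bar o_i=(1-y_i)t_i\bar v_i$, with $\bar o_i=0$ where $t_i=0$. Multiplying the last inequality by $t_i$ shows that, at every node,
$$(1-x_i)\Big(r_i+\sum_j\bar o_j\rho_{ji}\Big)\le\bar o_i.$$
The actual forwarding rates $(1-x_i)\hat t_i$ are obtained by iterating the monotone map on the left, starting from zero. They are therefore at most $\bar o_i$. Hence $\hat f_{ji}\le\bar o_i\rho_{ij}\le\alpha f_{ji}$.

**Part (b).** For a caching vector $z$, write $f(z)$ and $N_i(z)$ for the quantities of the strategy $(\rho,z)$. By part (a), it suffices to find $z$ with
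$$z_iN_i(z)=y_i\ \text{ for all }i,\qquad f(z)\le\bar f.$$

Let $a_i(z)$ be the probability that a request forwarded by $i$ returns to $i$, with $a_i=0$ at servers. It is continuous in $z$, and $a_i(z)\le a_i(0)<1$. Since $N_i(z)=1/(1-(1-z_i)a_i(z))$, the first requirement reads
$$z_i=\frac{y_i(1-a_i(z))}{1-y_ia_i(z)}.$$
The right side maps $\prod_i[0,y_i]$ continuously into itself. Brouwer's theorem gives a solution $z$.

For the second requirement, let $\Lambda(z)=\det(I-\operatorname{diag}(1-z)\rho)>0$. This function is affine in each coordinate. So is $\Lambda(z)f_{ji}(z)$: by Cramer's rule, it equals $(1-z_i)\rho_{ij}$ times a linear combination of cofactors that omit row $i$.

Let $P_z$ be the product distribution with means $z$, and define
$$\nu_z(x)=P_z(x)\,\Lambda(x)/\Lambda(z).$$
This is the root distribution of a random spanning forest [13], and we verify the properties that we need. A function affine in each coordinate equals its own mean under $P_z$. Hence $\nu_z$ is a probability distribution, and
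$$f(z)=\mathbb E_{x\sim\nu_z}f(x).$$
Setting $z_i=1$ turns $\Lambda$ into its $(i,i)$ cofactor, so $\nu_z(x_i=1)=z_iN_i(z)=y_i$.

Conditioning $\nu_z$ on $x_i=0$, when this event has positive probability, gives $\nu_{z'}$, where $z'$ is $z$ with coordinate $i$ set to 0. Moreover $N_j(z')\ge N_j(z)$ for every $j$. Revealing the nodes of a set $L$ one at a time therefore gives
$$\nu_z(x=0\text{ on }L)\le\prod_{i\in L}(1-y_i)=P_y(x=0\text{ on }L).$$

For binary $x$, the flow $f_{ji}(x)$ is a sum over request walks ending at $i$. Each term is a nonnegative constant times the indicator that $x$ vanishes on the walk. Comparing term by term gives $f(z)\le\bar f$. ∎

## G Proof of Theorem 6

**One round.** Let $x$ be the current placement, with arrival rates $t$ and flows $F$. We show how to add copies of expected cost at most $14B^*/\varepsilon$ so that the new flows satisfy
$$F'\le c+\varepsilon F.\tag{10}$$

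For each item, consider only the nodes that have $t_i>0$, are not servers and do not yet cache the item. On these nodes put $Q_{ij}=t_j\rho_{ji}/t_i$. As in Appendix F, $G_{ii}=N_i$ is the expected number of visits to $i$ under $x$ by a request starting there.

Solve the following linear program. Its variables are the served rates $g_i(k)\ge0$ and the forwarded rates $o_i(k)\ge0$.
$$\begin{aligned}\min\quad&\sum_{i,k}b_i\,g_i(k)N_i(k)/t_i(k)\\ \text{subject to}\quad&o_i(k)+g_i(k)=r_i(k)+\sum_jo_j(k)\rho_{ji}(k),\\&\sum_ko_i(k)\rho_{ij}(k)\le c_{ji}.\end{aligned}$$

Its value is at most $B^*$. To see this, take any placement $x^*$ and let $g,o$ be the rates under the union of $x$ and $x^*$. They satisfy the equations, and their flows are at most those of $x^*$. Under $x$, the requests that visit $i$ at least once have rate $t_i/N_i$. Hence $g_i\le x_i^*t_i/N_i$. Averaging over the random placement that defines $B^*$ gives a feasible point of value at most $B^*$.

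Now take an optimal $(g,o)$. For each item, apply Theorem 4 with $w_i=g_i/(\varepsilon t_i)$, and add copies on $A$. Their expected total cost is at most $14B^*/\varepsilon$.

Put $h_i=1-o_i/t_i\le1$. The equations of the program give $h=\varepsilon w+Qh$, so $h=\varepsilon Gw$. Stopping the chain at $\tau_A$ yields
$$h_i=\varepsilon U_A(i)+\mathbb E_i\big[h_{\xi_{\tau_A}};\ \tau_A<\infty\big]\le\varepsilon+\Pr\nolimits_i[\tau_A<\infty].$$

Let $o'_i$ be the new forwarding rate. Both $o_i'/t_i$ and $\Pr_i[\tau_A=\infty]$ solve the system
$$\zeta_i=\mathbf 1[i\notin A]\,\big(r_i/t_i+(Q\zeta)_i\big),$$
whose solution is unique. Therefore $o_i'\le t_i(1-h_i+\varepsilon)=o_i+\varepsilon t_i$. Multiplying by $\rho_{ij}$ and summing over items gives (10).

**All rounds.** Start from the empty placement and run $J$ rounds. The expected cost is at most $14JB^*/\varepsilon$. Since $\varepsilon^JR\le\varepsilon$,
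$$\hat F\le\frac c{1-\varepsilon}+\varepsilon^JRc\le(1+3\varepsilon)c.$$
Each round solves one linear program and $O(|\mathcal V||\mathcal C|)$ linear systems.

**Hardness.** For every $q\ge3$ and $\delta>0$, minimum vertex cover in $q$-uniform hypergraphs is NP-hard to approximate within $q-1-\delta$ [20].

Given such a hypergraph on $n$ vertices, create one item per vertex. The item has its own server and its own requester, with request rate 1 and storage price 1. Create one link of capacity $q-1$ per hyperedge. Each item follows a single path through the links of the hyperedges that contain its vertex. All other links have capacity $n$, and all other nodes have price $qn$. Then $R=q/(q-1)\le3/2$.

Caching at all requesters is feasible and costs $n$. So a placement within a factor $q-1$ of the optimum uses requesters only. For such a placement, the flow on a hyperedge link is the number of uncached vertices in that hyperedge. This flow is below $q$, and equivalently at most $q-1$, exactly when the hyperedge is covered. The placement is therefore a vertex cover with the same approximation ratio. ∎
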